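\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rd}[1]{\lfloor #1\rfloor}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{A Memory Lower Bound for Accelerated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memory-efficient optimizers such as SM3 store their second-order statistics in
sublinear space, which leaves momentum as the main overhead. We ask whether
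momentum can be compressed in the same way without losing acceleration, and give
a negative answer. We consider arbitrary randomized optimizers that add to the
parameters an update computed from $S$ bits of state and from the current
gradient, read to $P$ bits of precision. We require the iterates to stay within
$\rho$ times the given bound on the distance to a solution. If
$S+P\le d/(\rho T)^C$, then on some smooth convex function in dimension $d$ the
error after $T$ steps is $\Omega(T^{-2+\epsilon_0})$. Here $C$ is a large
absolute constant and $\epsilon_0>0$ is a small one. The bound needs no gradient
noise, and it holds even if the state is chosen at each step with full knowledge
of the objective. In the same model, $O(d\log T)$ bits suffice for Nesterov's
rate $O(T^{-2})$.
\end{abstract}

\section{Introduction}

Common training algorithms keep two auxiliary numbers for every parameter: a
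second-order statistic and a momentum term. Anil, Gupta, Koren and
Singer~\cite{sm3} showed that the first can be nearly eliminated. Their
algorithm, SM3, replaces the statistics of a weight matrix by one accumulator per
row and per column, and it retains a convergence guarantee for convex losses.
They closed by proposing that momentum be compressed or sketched as well.

In convex optimization, the benefit of momentum is acceleration. With one extra
vector, Nesterov's method~\cite{nesterov} minimizes smooth convex functions at
the optimal rate $O(1/T^2)$. The proposal thus leads to a precise question:
\emph{can this rate be attained with $o(d)$ bits of state in addition to the $d$
parameters?}

There are reasons to expect that it can. On quadratics, well-chosen step sizes
give full acceleration with no momentum at all~\cite{young}. On general smooth
convex functions they give partial acceleration~\cite{silver,gsw}. An optimizer
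with sublinear state has many more options than a step-size schedule. It can
estimate inner products between past gradients, keep sparse or low-rank momentum,
transform the gradient nonlinearly, and use randomness.

We prove that these options do not suffice. Suppose that an optimizer updates the
parameters additively, reads the gradient to finite precision, and keeps its
iterates polynomially bounded. If its state and precision amount to fewer than
$d/\mathrm{poly}(T)$ bits, then its worst-case error exceeds Nesterov's by a
factor polynomial in $T$ (Theorem~\ref{thm:main}). For iterates in a fixed ball,
an accelerated guarantee at every horizon requires $\Omega(d)$ bits
(Corollary~\ref{cor:linear}).

The proof has two parts. First, we show that on a randomly embedded objective
every optimizer with a small state acts like gradient descent with arbitrary real
step sizes and small adversarial perturbations. Second, we construct a single
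function on which all such trajectories are slow. The second part is the main
work, since long steps can magnify a perturbation exponentially. We build a
convex function that is strictly less stable under gradient descent than a
quadratic, whatever the step sizes. We then keep dormant copies of it, in which
perturbations cannot grow, and let the objective itself activate them as the run
proceeds.

\subsection{Related work}

Sublinear representations of second-order statistics include
Adafactor~\cite{adafactor}, SM3~\cite{sm3} and extreme
tensoring~\cite{tensoring}. Momentum has been stored in
count-sketches~\cite{spring}, in low-rank form~\cite{galore}, and at low
precision~\cite{dettmers}. Our bound concerns schemes of the first two kinds when
their state is sublinear. Quantization keeps $\Omega(d)$ bits and is not
excluded.

The closest lower bound is due to Ma and Chen~\cite{machen}. They show that
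gradient descent with predetermined nonnegative step sizes has error
$\Omega(T^{-1.9319})$, on a function that depends on the schedule. Their model
excludes adaptive, randomized and signed step sizes. Our theorem covers all
three, as well as updates that are not multiples of the gradient. In exchange,
our exponent is much closer to $2$, and we assume bounded iterates and finite
precision. On the positive side, predetermined schedules attain the exponent
$\log_2(1+\sqrt2)\approx1.27$~\cite{silver,gsw}, and random step sizes accelerate
fully on separable strongly convex functions~\cite{arcsine}. The latter result
uses an equalization property from logarithmic potential theory. Our
identity~\eqref{eq:balance} is a scale-free form of the same property.
Vernimmen et al.~\cite{vernimmen} determine how many auxiliary vectors are needed
to implement a given method with fixed coefficients.

Another line of work~\cite{ws19,marsden,menart} bounds the \emph{total} memory
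needed for high-accuracy nonsmooth optimization, in the range between $d$ and
$d^2$ bits. Those results do not separate methods that store one vector from
methods that store two. Finally, we use two standard tools from oracle
complexity: hiding a function in a random subspace (see, e.g.,~\cite{ws16}), and
smooth convex interpolation~\cite{thg}.

\section{Preliminaries}

\subsection{Smooth convex optimization}

A function is $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm.
The task is to minimize a convex $L$-smooth function $f:\R^d\to\R$ that has a
minimizer of norm at most $R$, starting from $w_0=0$. The letters $c$ and $C$
denote positive absolute constants, which may change from line to line.
Logarithms are natural.

We define functions through an approximate form of the interpolation theorem
of~\cite{thg}. All claims are proved in Appendix~\ref{sec:proofs}.

\begin{claim}\label{cl:interp}
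Let $(x_i,g_i,f_i)$ be a family of triples, with $x_i,g_i$ in a Hilbert space and
$f_i\in\R$. Put
\[
 Q_{ij}=f_j-f_i-\ip{g_i}{x_j-x_i}-\tfrac12\norm{g_i-g_j}^2,
 \qquad \xi_j=\sup_i\,(-Q_{ij}).
\]
If all $\xi_j$ are finite, there is a convex $1$-smooth function $f$ with
$f_j\le f(x_j)\le f_j+\xi_j$ and $\norm{\nabla f(x_j)-g_j}^2\le2\xi_j$ for all
$j$.
\end{claim}

In particular, the interpolation is exact when all $Q_{ij}\ge0$. Conversely, the
points, gradients and values of any convex $1$-smooth function satisfy
$Q_{ij}\ge0$.

\subsection{Optimizers with limited state}

Fix integers $S\ge0$ and $P\ge1$. For $g\in\R^d$, let $\rd{g}$ be obtained by
rounding each entry down to a multiple of $2^{-P}LR$. An
\emph{$(S,P)$-optimizer} draws a random seed, independently of $f$. The seed
determines arbitrary maps $A_{t,m}:\R^d\to\R^d$ for $0\le t<T$ and
$m\in\{0,1\}^S$. The iterates are
\begin{equation}\label{eq:model}
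 w_{t+1}=w_t+A_{t,m_t}\big(\rd{\nabla f(w_t)}\big),
\end{equation}
where $m_t\in\{0,1\}^S$ is the state at step $t$. The output is one of the
iterates. The seed, the step counter and all scratch space within a step are
free.

Ordinarily $m_t$ is computed from the previous state and the gradient. We place
\emph{no restriction} on how it is chosen. It may depend on the parameters, on
function values, on the whole history, or on $f$ itself. Thus~\eqref{eq:model}
covers finite-precision versions of SM3 without momentum, sign descent,
orthogonalized gradient steps, and methods with sketched, sparse or low-rank
momentum. It also covers every rule for choosing a step size, including line
search.

\section{The Lower Bound}

\begin{theorem}\label{thm:main}
There are absolute constants $\epsilon_0,c,C>0$ with the following property. Let
$T\ge2$, $\rho\ge1$ and $L,R>0$, and suppose that
\[
 S+P\le \frac{d}{(\rho T)^C}.
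\]
For every $(S,P)$-optimizer there is a convex $L$-smooth $f:\R^d\to\R$, with a
minimizer of norm at most $R$, such that the following holds with probability at
least $0.99$ over the seed. For every sequence of states for which
$\max_{t\le T}\norm{w_t}\le\rho R$,
\[
 \min_{t\le T}f(w_t)-\min f\ \ge\ \frac{c\,LR^2}{T^{2-\epsilon_0}}.
\]
\end{theorem}

For example, let $S+P\le d^{0.99}$. Then the bound holds for all horizons $T$ and
radii $\rho$ up to a fixed power of $d$. Taking $T$ to be a large constant gives
a linear lower bound on the state.

\begin{corollary}\label{cor:linear}
Fix $K,\rho\ge1$. Suppose that in dimension $d$, for every horizon $T$, some
$(S,P)$-optimizer guarantees on every instance, with probability at least $1/2$,
that $\max_t\norm{w_t}\le\rho R$ and $f(w_T)-\min f\le KLR^2/T^2$. Then
$S+P\ge c(K,\rho)\,d$, where $c(K,\rho)>0$ does not depend on $d$.
\end{corollary}

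\begin{proof}
Apply Theorem~\ref{thm:main} with the least $T\ge2$ for which
$cT^{\epsilon_0}>K$.
\end{proof}

The theorem rests on two statements. The first gives a function on which gradient
descent is slow for all step sizes, even with the help of small perturbations.

\begin{proposition}\label{pr:robust}
There are absolute constants $\epsilon_0,c_1,C_1>0$ such that, for all integers
$T\ge2$ and $M\ge C_1T$, there are $n\le M^{C_1}$ and a convex $2$-smooth
$\Psi:\R^n\to\R$ with the following properties. Its minimum is $0$ and is
attained at a point of norm at most $3$. If $t\le T$, $z_0=0$, and for all $s<t$
\[
 z_{s+1}=z_s-h_s\nabla\Psi(z_s)+e_s,\qquad
 |h_s|\le M^6,\quad \norm{e_s}\le M^{-C_1},\quad\norm{z_{s+1}}\le M,
\]
then $\Psi(z_t)\ge c_1T^{-2+\epsilon_0}$.
\end{proposition}

The second says that, within a random subspace, an optimizer with few states can
move essentially only along the current gradient.

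\begin{claim}\label{cl:line}
Let $Q\ge2$ and $d\ge Cn$, and let $\rd{\cdot}$ round to a grid of spacing at
least $2^{-P}$. Let $\mathcal A$ be a finite family of maps $\R^d\to\R^d$, and
let $U\in\R^{d\times n}$ have independent $N(0,1/d)$ entries. With probability at
least $0.99$, the singular values of $U$ lie in $[1/2,2]$ and the following
holds. For every $A\in\mathcal A$ and every $g\in\R^n$ with
$1/Q\le\norm g\le Q$, the vector $\Delta=A(\rd{Ug})$ satisfies
\[
 \dist(U^{\mathsf T}\Delta,\ \R g)\le
 C\norm\Delta\sqrt{\frac{\log|\mathcal A|+n(P+\log(dQ))}{d}}.
\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By rescaling we may assume $L=8$ and $R=6$. Let $M=\lceil C_2\rho T\rceil$ for a
large constant $C_2$, and take $\Psi$ from Proposition~\ref{pr:robust}. For each
seed, apply Claim~\ref{cl:line} to the $T2^S$ maps $A_{t,m}$, with $Q=M^4$. By
averaging, there is a fixed $U$ for which the conclusion of the claim holds with
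probability at least $0.99$ over the seed. Define $f(w)=\Psi(U^{\mathsf T}w)$.
This function is convex and $8$-smooth, and it attains its minimum $0$ at a point
of norm at most $6$.

Fix a good seed and a run with $\norm{w_t}\le6\rho$ for all $t$. Put
$z_t=U^{\mathsf T}w_t$, so that $\norm{z_t}\le M$ and
$\nabla f(w_t)=U\nabla\Psi(z_t)$. Suppose that $t$ is the first time at which
$\Psi(z_t)<c_1T^{-2+\epsilon_0}$. For $s<t$, convexity and smoothness give
\[
 M^{-4}\le\frac{\Psi(z_s)}{M+3}\le\norm{\nabla\Psi(z_s)}\le2(M+3)\le M^4 .
\]
Each update has norm at most $12\rho\le M$. By Claim~\ref{cl:line} we can
therefore write $z_{s+1}=z_s-h_s\nabla\Psi(z_s)+e_s$, with $h_s\in\R$ and
\[
 \norm{e_s}\le CM\sqrt{\frac{S+\log T+M^{C_1}(P+\log(dM))}{d}}\le M^{-C_1}.
\]
The last inequality holds once the constant $C$ in the theorem is large enough.
Moreover, $|h_s|\le(2M+1)M^4\le M^6$. This contradicts
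Proposition~\ref{pr:robust}.
\end{proof}

The rest of this section proves Proposition~\ref{pr:robust}.

\subsection{An amplifier}

On a quadratic, a step of size $h$ multiplies the component of curvature
$\lambda$ by $1-h\lambda$. It damps some curvatures and amplifies others. These
effects cancel exactly under the weight $\lambda^{-3/2}$:
\begin{equation}\label{eq:balance}
 \int_0^\infty\log|1-u|\;u^{-3/2}\,du=0 .
\end{equation}
Indeed, the integrals over $(0,1)$ and $(1,\infty)$ equal $-4\log2$ and $4\log2$.
This balance corresponds to the rate $T^{-2}$. We construct a convex function
that gains a little more than a quadratic, so that the balance survives under a
weight $\lambda^{-1-\alpha}$ with $\alpha>1/2$.

\begin{proposition}\label{pr:amp}
There are constants $\alpha\in(1/2,1)$ and $\chi>0$ and a function
$\varphi:\R\to\R$ with the following properties.
\begin{enumerate}
\item[(a)] For every $T$ there are a Hilbert space, a unit vector $x_0$, and a
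convex $1$-smooth $F\ge0$ with $F(0)=0$, such that for all $t\le T$ and all real
$u_0,\dots,u_{t-1}$, the points $x_{s+1}=x_s-u_s\nabla F(x_s)$ satisfy
\[
 F(x_t)\ge\tfrac1{32}\exp\Big(\sum_{s<t}\varphi(u_s)\Big).
\]
\item[(b)] For all $u\in\R$, we have $\varphi(u)\ge-C\log(1+|u|)$.
\item[(c)] For all $J\ge1$ and $h\in\R$,
\[
 \sum_{j=0}^{J-1}2^{j\alpha}
 \Big(\varphi(2^{-j}h)-\chi\log(1+2^{-j}|h|)\Big)\ge-CJ .
\]
\end{enumerate}
\end{proposition}

The idea is to start with a quadratic whose curvatures fill a narrow band. When a
step has its root $1/u$ in the band, the iterate jumps to a new direction. There
we are free to continue with a different quadratic, which spreads the iterate
over the band again. This replaces a geometric mean by an arithmetic mean. Since
the function must be fixed before the steps are known, we take a weighted direct
sum over guesses of where the jumps land.

We call a guess a \emph{card}. Let $N=100$. A card consists of a set
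$I\subseteq[N]$, a unit vector $a\in\R^I$, a weight $\pi>0$, and two sets
$\cW,\cD\subseteq\R^I$ that are closed under multiplication by real scalars.
These are the ``waiting'' and ``done'' sets. For a polynomial $q$, write
\[
 qa=(q(i)a_i)_{i\in I},\qquad \Gamma(q)=\prod_{i=1}^N|q(i)|^{2/N}.
\]

\begin{claim}\label{cl:cards}
There are constants $\beta,\gamma\in(0,1/2)$ and a countable family of cards,
with weights summing to $1$, such that every card satisfies
\begin{equation}\label{eq:angle}
 |\ip xy|\le(1-\gamma)\norm x\norm y\qquad(x\in\cW,\ y\in\cD),
\end{equation}
and the following holds. Let $\ell_1,\dots,\ell_k$ be affine functions with no
zero in $[N]$, and put $q_j=\ell_1\cdots\ell_j$ and $q_0=1$.
\begin{enumerate}
\item[(i)] If no $\ell_j$ vanishes on the interval $[1,N]$, then some card has
$q_ja\in\cW$ for all $j\le k$, and $\pi\norm{q_ka}^2\ge\frac12\Gamma(q_k)$.
\item[(ii)] If $\ell_k$ has a zero in $[1,N]$ and the other factors do not, then
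some card has $q_ja\in\cW$ for all $j<k$, $q_ka\in\cD$, and
$\pi\norm{q_ka}^2\ge e^\beta\Gamma(q_k)$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Proposition~\ref{pr:amp}]
A \emph{deck} is a sequence of $T+1$ cards $(I_k,a_k,\pi_k,\cW_k,\cD_k)$. Its
weight is $\prod_k\pi_k$, and its space is $\bigotimes_k\R^{I_k}$. Let $\Theta_k$
act as $\mathrm{diag}(i)_{i\in I_k}$ on the $k$th tensor factor and as the
identity on the others. Let $\mathcal R_k$ be the set of product vectors
\[
 y_1\otimes\dots\otimes y_k\otimes a_{k+1}\otimes\dots\otimes a_{T+1},
 \qquad y_j\in\cD_j\ \ (j<k),\quad y_k\in\cW_k .
\]
If $x\in\mathcal R_k$ and $y\in\mathcal R_l$ with $k<l$, then~\eqref{eq:angle},
applied to the $k$th factor, gives
\begin{equation}\label{eq:sep}
 \norm{x-y}^2\ge\gamma(\norm x^2+\norm y^2).
\end{equation}

Fix a small constant $\delta\in(0,1/(10N))$. To each $x\in\mathcal R_k$ assign
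the value and gradient of the quadratic
$\frac14\norm x^2+\frac\delta2\ip x{\Theta_kx}$. These data satisfy the exact
interpolation conditions of Claim~\ref{cl:interp}. Within one region, this holds
because the quadratic is convex and $1$-smooth. For points $x,y$ in different
regions, the quantity $Q$ is at least
\[
 \tfrac18\norm{x-y}^2-C\delta(\norm x^2+\norm y^2),
\]
which is nonnegative by~\eqref{eq:sep} if $\delta$ is small enough. The data
include $(0,0,0)$, so the interpolant is nonnegative. Add $\frac14\norm x^2$ to
it. The result is convex and $\frac32$-smooth, and its gradient on $\mathcal R_k$
is $x+\delta\Theta_kx$.

Let $F_0$ be the sum of these functions on the Hilbert direct sum over all decks.
Then $F_0(x)\ge\frac14\norm x^2$ and $F_0(0)=0$. Start from the unit vector whose
component in each deck is $\bigotimes_k(\sqrt{\pi_k}\,a_k)$.

Associate with a step $u$ the affine function
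$\ell_u(\theta)=1-u(1+\delta\theta)$. Call $u$ a \emph{hit} if $\ell_u$ has a
zero in $(1,N)$, and define
\[
 \psi(u)=\log\Gamma(\ell_u)+\beta\,\mathbf 1[u\text{ is a hit}].
\]
We claim that gradient descent on $F_0$ satisfies
\begin{equation}\label{eq:growth}
 \norm{x_t}^2\ge\tfrac12\exp\Big(\sum_{s<t}\psi(u_s)\Big).
\end{equation}
This is trivial if some $\ell_{u_s}$ has a zero in $[N]$. Otherwise, cut the
sequence of steps after each hit. Choose a card for each complete piece by
Claim~\ref{cl:cards}(ii), and one for the final, possibly empty, piece by
Claim~\ref{cl:cards}(i).

Consider any deck that begins with these cards. By induction, its component lies
in $\mathcal R_k$ before each step of the $k$th piece. Each such step therefore
multiplies the $k$th tensor factor entrywise by $\ell_u$. The hit that ends the
piece moves that factor into $\cD_k$. Since $a_{k+1}\in\cW_{k+1}$, the component
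then lies in $\mathcal R_{k+1}$. Summing over the remaining cards, these decks
contribute to $\norm{x_t}^2$ the product of the quantities $\pi\norm{qa}^2$ over
the pieces. As $\Gamma$ is multiplicative, \eqref{eq:growth} follows.

We next choose $\alpha$ and $\chi$. By~\eqref{eq:balance} and a change of scale,
$\log\Gamma(\ell_u)$ integrates to zero against $u^{-3/2}$ on $(0,\infty)$. Hence
$\psi$ has a strictly positive integral. By dominated convergence, there are
$\alpha\in(1/2,1)$ and $\chi\in(0,1/2)$ such that
\begin{equation}\label{eq:positive}
 \int_0^\infty\tilde\psi(u)\,u^{-1-\alpha}\,du>0,
 \qquad\text{where }\tilde\psi(u)=\psi(u)-\chi\log(1+4|u|).
\end{equation}
Let $\nu$ be the probability measure on $[1/4,1/2]$ with density
$\lambda^{-1-\alpha}/Z$. On the space of square-integrable functions
$\lambda\mapsto x(\lambda)$, define
\[
 F(x)=\int\lambda F_0(x(\lambda))\,\nu(d\lambda),
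 \qquad \varphi(u)=\int\psi(u\lambda)\,\nu(d\lambda).
\]
Start from the constant function equal to the initial vector above. For each
$\lambda$, gradient descent on $F$ runs gradient descent on $F_0$ with steps
$\lambda u_s$. Part~(a) follows from~\eqref{eq:growth}, Jensen's inequality, and
$F(x)\ge\norm x^2/16$.

For~(b), we have $\varphi(u)\ge-C|u|$ when $|u|\le1$. When $|u|\ge1$ we have
$\varphi(u)\ge-C$, because logarithmic singularities are integrable.

For~(c), a change of variables shows that the sum is at least
\begin{equation}\label{eq:trunc}
 \frac1Z\int_{2^{-J-1}}^{1/2}\tilde\psi(h\lambda)\,\lambda^{-1-\alpha}\,d\lambda .
\end{equation}
If $u\le0$, then $\psi(u)\ge2\log(1+|u|)$ and so $\tilde\psi(u)\ge0$. We may thus
assume $h>0$. On $(0,1/(1+\delta)]$ the function $\tilde\psi$ is nonpositive: all
$|\ell_u(i)|$ are at most $1$, and at a hit they are at most $N\delta<1/10$. On
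$(1/(1+\delta),\infty)$ its derivative is at least $(2-\chi)/u$. So $\tilde\psi$
changes sign once on the positive axis, from negative to positive, at some
constant $u_*$. Together with~\eqref{eq:positive}, this gives
\[
 \int_v^\infty\tilde\psi(u)u^{-1-\alpha}\,du\ge0\qquad\text{for every }v\ge0.
\]
Hence~\eqref{eq:trunc} is at least
$-Z^{-1}\int_{1/2}^\infty\tilde\psi(h\lambda)\lambda^{-1-\alpha}d\lambda
\ge-C\log(2+h)$. This is at least $-CJ$ when $h\le2^{J+1}u_*$. For larger $h$,
the integrand in~\eqref{eq:trunc} is nonnegative.
\end{proof}

The amplifier is infinite-dimensional and makes no allowance for perturbations.
Both defects can be repaired for a stretch of steps whose \emph{activity}
$\sum_s\log(1+|u_s|)$ is bounded.

\begin{claim}\label{cl:finite}
For $B\ge T\ge2$ there are $n_0\le B^C$, $\eta\in[B^{-C},1]$, a vector
$a\in\R^{n_0}$ with $\norm a\le2$, and a convex $1$-smooth $\tilde F\ge0$ on
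$\R^{n_0}$ with $\tilde F(0)=0$, such that the following holds. Suppose that
$t\le T$, $\sum_{s<t}\log(1+|u_s|)\le\log B$, and
\[
 \norm{y_0-a}\le\eta,\qquad
 \norm{y_{s+1}-y_s+u_s\nabla\tilde F(y_s)}\le\eta\quad(s<t).
\]
Then $\tilde F(y_t)\ge\frac1{64}\exp\big(\sum_{s<t}\varphi(u_s)\big)$.
\end{claim}

\subsection{Activating fresh amplifiers}

A whole run can have activity of order $T\log T$, so a single use of
Claim~\ref{cl:finite} would require exponential dimension. We instead use many
copies of the amplifier, each for activity $O(\log M)$. A copy lies in a flat
region of the objective until it is needed.

The activation times come from a two-dimensional quadratic that serves as a
clock. A gradient step multiplies its two coordinates by $1-x$ and $1-2x$, where
$x$ is small. Since $(1-x)^2\ge1-2x$, the square of the first coordinate divided
by the second never decreases, even under negative steps.

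\begin{proof}[Proof of Proposition~\ref{pr:robust}]
Throughout, $M/T$ exceeds a sufficiently large constant.

\emph{Parameters.} Let $J$ be the least positive integer with
$2^{(J-1)\alpha}\ge CJT$, where $C\ge1$ is the constant in
Proposition~\ref{pr:amp}(c). Then $2^J=O((T\log T)^{1/\alpha})$. Fix
$\epsilon_0\in(0,2-1/\alpha)$, so that
\begin{equation}\label{eq:J}
 2^{-J}/J\ge cT^{-2+\epsilon_0}.
\end{equation}
Set
\[
 \omega=M^{-8},\quad r=M^{-19},\quad\sigma=M^{-70},\quad
 \Lambda=\frac{301}{\chi}\log M,\quad B=e^{\Lambda+1}(1+M^6).
\]
Take $\tilde F,a,\eta,n_0$ from Claim~\ref{cl:finite}. Since $B\le M^C$, we can
choose $C_1$ so that $M^{-C_1}\le\sigma\eta/T$ and $2+M^{20}n_0\le M^{C_1}$.

\emph{The function.} The clock is a variable $p\in\R^2$ with objective
\[
 q(p)=\tfrac\omega2(1+p_1)^2+\omega(1+p_2)^2 .
\]
Its reading is $\tau(p)=2\log(1+p_1)-\log(1+p_2)$ for $\norm p\le1/2$. Extend
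$\tau$ to $\R^2$ with bounded first and second derivatives. Fix a smooth
$\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

There is a block $x_b\in\R^{n_0}$ for every pair $b=(j,k)$ with $0\le j<J$ and
$0\le k\le M^{19}$. This gives at most $M^{20}$ blocks. Each block has an
amplitude $\sigma_b$ and a switch $\theta_b$:
\[
 \sigma_b=J^{-1/2},\quad\theta_b\equiv0\quad(k=0);\qquad\quad
 \sigma_b=\sigma,\quad\theta_b(p)=\vartheta\big(\tau(p)/r-k\big)\quad(k\ge1).
\]
Let $F_b(y)=2^{-j}\sigma_b^2\tilde F(y/\sigma_b)$. Its convex conjugate $F_b^*$
is $1$-strongly convex and nonnegative, with $F_b^*(0)=0$. For $z=(p,(x_b)_b)$,
define $\Psi(z)=q(p)+\sum_bG_b(x_b,p)$, where
\begin{equation}\label{eq:G}
 G_b(x,p)=\max_{\norm v\le2M}
 \Big\{\ip v{x+\sigma_ba}-F_b^*(v)-3\sigma_b\theta_b(p)\norm v\Big\}.
\end{equation}
The maximizer $v_b$ is unique. By Danskin's theorem,
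\[
 \nabla_{x_b}\Psi=v_b,\qquad
 \nabla_p\Psi=\nabla q-3\sigma\sum_b\norm{v_b}\nabla\theta_b .
\]
We use two regimes of~\eqref{eq:G}.
\begin{itemize}
\item \emph{Dormant.} If $\theta_b(p)=1$ and $\norm{x_b}\le\sigma_b$, then
$\norm{x_b+\sigma_ba}\le3\sigma_b$, and so $v_b=0$.
\item \emph{Active.} If $\theta_b(p)=0$ and $\norm{x_b}\le M$, then the
constraint on $v$ is inactive. Hence $G_b=F_b(x_b+\sigma_ba)$ and
$v_b=\nabla F_b(x_b+\sigma_ba)$.
\end{itemize}

\emph{Regularity.} We have $\norm{\nabla\theta_b}\le CM^{19}$ and
$\norm{\nabla^2\theta_b}\le CM^{38}$. For any fixed vectors $v_b$ of norm at most
$2M$, the function $3\sigma\sum_b\norm{v_b}\theta_b(p)$ therefore has gradient of
norm at most $CM^{-30}$ and Hessian of norm at most $CM^{-11}\le\omega$. Since
$q$ is $\omega$-strongly convex, $\Psi$ is a maximum of convex functions, and so
it is convex.

The objective in~\eqref{eq:G} is $1$-strongly concave in $v$. Consequently, the
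maximizers at two points $z,z'$ satisfy
\[
 \norm{v_b-v_b'}\le\norm{x_b-x_b'}+C\sigma M^{19}\norm{p-p'}.
\]
Substituting this into the gradient formulas shows that $\nabla\Psi$ is
$(1+CM^{-8})$-Lipschitz, so $\Psi$ is $2$-smooth. All terms of $\Psi$ are
nonnegative, and they vanish at $p=(-1,-1)$, $x_b=-\sigma_ba$. This point has
squared norm at most $2+4(1+M^{20}\sigma^2)\le9$.

\emph{The clock.} Fix a trajectory as in the proposition. Step $s$ multiplies
$1+p_1$ by $1-\omega h_s$ and $1+p_2$ by $1-2\omega h_s$, up to an additive error
of at most $CM^{-24}$. As $|\omega h_s|\le M^{-2}$, the clock stays in the disc
$\norm p\le1/2$. Its reading at time $s$ is thus within $CM^{-23}\le r$ of
\[
 \tau_s=\sum_{i<s}\log\frac{(1-\omega h_i)^2}{1-2\omega h_i}.
\]
The $i$th summand lies between $\frac12\omega^2h_i^2$ and $2\omega^2h_i^2$. In
particular, $\tau_s$ is nondecreasing and at most $2M^{-3}$.

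Call step $s$ \emph{long} if $|h_s|\ge1/M$. For such a step,
$\tau_{s+1}-\tau_s\ge5r$. Put $k=\lceil\tau_s/r\rceil+1$. The clock reading is at
most $kr$ up to time $s$, and at least $(k+1)r$ from time $s+1$ on. By induction,
each block $(j,k)$ is dormant up to time $s$ and moves only through the
perturbations. Its norm at time $s+1$ is therefore at most
$TM^{-C_1}\le\sigma\eta$, and it is active from then on.

While a block $b=(j,k)$ is active, the vector $y=x_b/\sigma_b+a$ follows gradient
descent on $\tilde F$ with steps $2^{-j}h_s$ and perturbations of norm at most
$\eta$. So at every scale $j$, Claim~\ref{cl:finite} applies to each interval of
steps that has activity at most $\log B$ and starts either at time $0$ or just
after a long step.

\emph{Conclusion.} Sum Proposition~\ref{pr:amp}(c) over the steps. By the choice
of $J$, there is a scale $j<J$ at which the steps $u_s=2^{-j}h_s$ satisfy
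\begin{equation}\label{eq:scale}
 \sum_{s<t}\varphi(u_s)\ge\chi\sum_{s<t}\log(1+|u_s|)-1 .
\end{equation}
Divide the steps into windows, closing a window after the first long step at
which its activity is at least $\Lambda$. This gives $m\ge0$ closed windows and
one final, possibly empty, window. The steps that are not long have total
activity at most $1$. Hence every window has activity at most
$\Lambda+1+\log(1+M^6)=\log B$.

Apply Claim~\ref{cl:finite} to each window. The corresponding vector $y$ has norm
at most $2M/\sigma$, so $\tilde F(y)\le\frac12\norm y^2\le2M^{142}$. The sum of
$\varphi(u_s)$ over one window is therefore at most $150\log M$.
By~\eqref{eq:scale},
\[
 150(m+1)\log M\ \ge\ \chi m\Lambda-1\ =\ 301\,m\log M-1 ,
\]
which forces $m=0$. The whole run is thus a single window, and
Claim~\ref{cl:finite} applies to the block $(j,0)$ throughout.
Using~\eqref{eq:scale} again,
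\[
 \Psi(z_t)\ge G_{(j,0)}\ge\frac{2^{-j}}{J}\cdot\frac1{64e}.
\]
The proposition now follows from~\eqref{eq:J}.
\end{proof}

\section{Discussion}

\paragraph{Comparison with Nesterov's method.}
The model~\eqref{eq:model} permits acceleration once the state can hold a vector.
The following is a routine finite-precision version of the standard guarantee.

\begin{claim}\label{cl:upper}
For $T\ge2$ there is a deterministic $(S,P)$-optimizer with $S=O(d\log T)$ and
$P=O(\log(dT))$ that satisfies $\max_t\norm{w_t}=O(R)$ and
$f(w_T)-\min f=O(LR^2/T^2)$ on every instance. Its state is computed from the
previous state and the rounded gradient alone.
\end{claim}

The memory needed for acceleration in this model is therefore linear in $d$, up
to factors that depend on the horizon. Exact gradients are a special case of
stochastic ones, so Corollary~\ref{cor:linear} also applies to guarantees of the
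form $O(LR^2/T^2+\varsigma R/\sqrt T)$ that are to hold for every noise level
$\varsigma\ge0$, such as that of~\cite{lan}.

\paragraph{The assumptions.}
Some restriction on access to the parameters is unavoidable. An update rule that
could read $w_t$ exactly could hide a momentum vector in its low-order digits. Our
model lets the rule learn any $S$ bits about $w_t$ at each step. It does not cover
weight decay or projections, and a running average of the iterates must be counted
as state.

Bounded iterates are also assumed in the analysis of SM3, and we allow the bound
to grow as a power of $d$. Our proof uses this assumption in an essential way.
Finite precision is used only in Claim~\ref{cl:line}, where $P$ may be as large
as the whole memory budget.

\paragraph{The exponent.}
We have not optimized the constants. The resulting $\epsilon_0$ is extremely
small and $C$ is very large, so the theorem is an asymptotic separation and does
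not predict behavior at practical model sizes. The exponent enters only through
Proposition~\ref{pr:amp}: any amplifier with parameter $\alpha$ yields the theorem
for every $\epsilon_0<2-1/\alpha$.

\section{Summary}

We showed that optimizers with additive updates, finite-precision access to the
gradient and bounded iterates cannot match Nesterov's rate with sublinear state.
This holds regardless of how the state is encoded or chosen. Within this model,
the savings that SM3 obtains for second-order statistics cannot be extended to
momentum without losing the accelerated rate. Determining the best exponent
attainable with sublinear state, and removing the assumption of bounded iterates,
remain open.

\appendix

\section{Omitted Proofs}\label{sec:proofs}

\subsection{Proof of Claim~\ref{cl:interp}}

Define
\[
 \phi(y)=\sup_i\big\{f_i+\ip{g_i}{y-x_i}+\tfrac12\norm{g_i}^2\big\},\qquad
 f(x)=\inf_y\big\{\phi(y)+\tfrac12\norm{x-y}^2\big\}.
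\]
Direct substitution gives $\phi(x_j-g_j)+\frac12\norm{g_j}^2=f_j+\xi_j$. So
$\phi$ is a proper closed convex function, its Moreau envelope $f$ is convex and
$1$-smooth, and $f(x_j)\le f_j+\xi_j$. Keeping only the $j$th term of $\phi$
gives $f(x)\ge f_j+\ip{g_j}{x-x_j}$. The difference between the two sides is
nonnegative and $1$-smooth, and it is at most $\xi_j$ at $x_j$. Its squared
gradient norm at $x_j$ is therefore at most $2\xi_j$. \qed

\subsection{Proof of Claim~\ref{cl:line}}

The singular values of $U$ lie within $\sqrt{n/d}+x$ of $1$, except with
probability $2e^{-dx^2/2}$~\cite{ds}. They therefore lie in $[1/2,2]$ with
probability at least $0.999$.

Let $\zeta=(100\cdot2^PQd^2)^{-2}$, and let $\mathcal N$ be a $\zeta$-net of the
shell $\{1/Q\le\norm g\le Q\}$ with
$|\mathcal N|\le(3Q/\zeta)^n\le\zeta^{-2n}$. Fix $g'\in\mathcal N$. The entries of
$Ug'$ are independent Gaussians with standard deviation at least $1/(Q\sqrt d)$.
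Call an entry \emph{borderline} if it lies within $2\zeta$ of a grid point. Since
the Gaussian density is unimodal, this has probability at most
$4\zeta(2^P+Q\sqrt d)\le\sqrt\zeta/d$. The probability of $6n$ or more borderline
entries is thus at most $\zeta^{3n}$. Except with probability $\zeta^n$, no
$g'\in\mathcal N$ has that many.

If $\norm{g-g'}\le\zeta$ and $\norm U\le2$, then corresponding entries of $Ug$ and
$Ug'$ differ by at most $2\zeta$. On the events above, $\rd{Ug}$ therefore belongs
to a list of at most $2^{6n}$ vectors determined by $Ug'$.

Fix $g'$, a map $A\in\mathcal A$, and a position in this list. The resulting
$\Delta$ is a function of $Ug'$, so it is independent of the restriction of $U$ to
the orthogonal complement of $g'$. Given $Ug'$, the component of
$U^{\mathsf T}\Delta$ orthogonal to $g'$ is a centered Gaussian with covariance
$\norm\Delta^2I_{n-1}/d$. Its norm exceeds $\norm\Delta(\sqrt n+x)/\sqrt d$ with
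probability at most $e^{-x^2/2}$. Take a union bound with
$x^2=2\log(1000\cdot2^{6n}|\mathcal A||\mathcal N|)$.

Finally, replacing the line $\R g'$ by $\R g$ changes the distance by at most
$2\zeta Q\norm{U^{\mathsf T}\Delta}\le\norm\Delta/\sqrt d$. \qed

\subsection{Proof of Claim~\ref{cl:cards}}

For a vector in $\R^N$, a bar denotes its mean, and $\osc$ denotes its largest
entry minus its smallest. In the setting of~(ii), let $\theta_0$ be the zero of
$\ell_k$ and put $p_i=\log|q_k(i)|$. Then $\Gamma(q_k)=e^{2\bar p}$. We first show
that there is an index $i\in\{2,\dots,N-1\}$ with $\theta_0\notin[i-1,i+1]$ and
\begin{equation}\label{eq:triple}
 \min\{p_{i-1},p_i,p_{i+1}\}\ge\bar p+\frac{\osc p}{2N}-3\log N .
\end{equation}

Write $p_i=b_i+\log|i-\theta_0|$. The sequence $b$ is concave, because the other
factors have no zero in $[1,N]$. Let $b_{\max}-D$ be its sixth largest entry. By
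concavity, six consecutive entries are at least $b_{\max}-D$. Also, entries at
distance $5$ from a fixed maximizer are at most $b_{\max}-D$, and so entries at
distance at least $15$ are at most $b_{\max}-3D$. There are at least $71$ of the
latter, which gives $b_{\max}-\bar b\ge2D$. Since $b_{\max}-\bar b\ge(\osc b)/N$,
the six entries are at least $\bar b+(\osc b)/(2N)$.

Let $i_*$ be an integer nearest to $\theta_0$, and put
$E=-\log|i_*-\theta_0|>0$. For $i\ne i_*$ we have $|p_i-b_i|\le\log N$. Hence
\[
 \bar p\le\bar b-E/N+\log N,\qquad \osc p\le\osc b+E+2\log N .
\]
Among the six consecutive indices, some three consecutive ones avoid $i_*$. They
lie on one side of $\theta_0$ and satisfy~\eqref{eq:triple}.

For $y=(y_-,y_0,y_+)$ indexed by this triple, let $X(y)=y_0^2/(y_-y_+)$. The
function $X$ is multiplicative. Each $\ell_j$, restricted to the triple, has
$X(\ell_j)\ge1$, and
\begin{equation}\label{eq:cross}
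 X(\ell_k)=\frac{(i-\theta_0)^2}{(i-\theta_0)^2-1}\ge e^{1/N^2}.
\end{equation}
It follows that $\osc p\ge1/(2N^2)$. Apply the inequality $e^z\ge1+z$ to the
numbers $z=2(p_l-\bar p)$. At least one of them is bounded away from zero, so
there is an absolute constant $\beta\in(0,1/2)$ with
\begin{equation}\label{eq:amgm}
 \frac1N\sum_{l=1}^Nq_k(l)^2\ge e^{2\beta}\,\Gamma(q_k).
\end{equation}

We now define the cards, in terms of a constant $K$ chosen below. The \emph{main
card} has $I=[N]$, $a=N^{-1/2}(1,\dots,1)$ and weight $e^{-\beta}$. Its set $\cW$
consists of the vectors whose entries are all nonnegative or all nonpositive. Its
set $\cD$ consists of $0$ and the vectors that have entries of both signs, with
absolute values within a factor $e^K$ of one another.

Put $\zeta=1/(5N^2)$. There is a \emph{special card} for every
$i\in\{2,\dots,N-1\}$ and $(l_-,l_+)\in\mathbb Z^2$. It has $I=\{i-1,i,i+1\}$, a
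unit vector $a$ proportional to $(e^{\zeta l_-},1,e^{\zeta l_+})$, and
\[
 \cW=\{y:y_0^2\le e^{-3\zeta}y_-y_+\},\qquad
 \cD=\{0\}\cup\{y:\ y_\pm/y_0\in[e^{-\zeta},e^\zeta]\}.
\]
The special cards share the remaining weight $1-e^{-\beta}$ in proportion to
$(1+|l_-|+|l_+|)^{-3}$.

Only two pairs $(\cW,\cD)$ occur. In each pair, the two sets are closed symmetric
cones that meet only at $0$. Compactness of the unit sphere
gives~\eqref{eq:angle}.

The main card satisfies~(i), by the inequality of arithmetic and geometric means
and $e^{-\beta}\ge1/2$. By~\eqref{eq:amgm}, it also satisfies~(ii) when
$\osc p\le K$.

Suppose that $\osc p>K$, and take the triple from~\eqref{eq:triple}. Since $q_k$
has constant sign on it, we can choose $l_\pm$ with $|l_\pm|\le1+(\osc p)/\zeta$
so that $q_ka\in\cD$. Then $X(q_ka)\le e^{2\zeta}$. By~\eqref{eq:cross}, for every
$j<k$ we have $0<X(q_ja)\le e^{-3\zeta}$, and so $q_ja\in\cW$. Finally, since $a$
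is a unit vector, \eqref{eq:triple} gives
\[
 \pi\norm{q_ka}^2\ge\frac{c\,e^{(\osc p)/N}}{(1+\osc p)^3}\,\Gamma(q_k).
\]
Here $c$ does not depend on $K$. For $K$ large enough, the right-hand side is at
least $e^\beta\Gamma(q_k)$. \qed

\subsection{Proof of Claim~\ref{cl:finite}}

Take $F$ and $x_0$ from Proposition~\ref{pr:amp}(a), and let $\eta=B^{-C_3}$ for a
large constant $C_3$. Consider all sequences of at most $T$ steps from
$\eta\mathbb Z$ with activity at most $\log B$. There are at most
$(3B/\eta)^{T+1}$ of them. Let $\mathcal X$ be the set of points that they reach.
All these points, and the gradients at them, have norm at most $B$.

By the Johnson--Lindenstrauss lemma~\cite{jl}, any $m$ vectors of norm at most $1$
can be mapped linearly to dimension $O(\varepsilon^{-2}\log m)$ while changing
each inner product by at most $\varepsilon$. So there is a linear map $\Pi$ into
$\R^{n_0}$, with $n_0\le B^C$, that preserves all inner products among these
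points and gradients to within $\eta^2/20$.

Apply Claim~\ref{cl:interp} to the triples $(\Pi x,\Pi\nabla F(x),F(x))$ for
$x\in\mathcal X$, together with the triple $(0,0,\eta^2/4)$. The map $\Pi$ changes
each $Q_{ij}$ by at most $\eta^2/5$. Hence $\xi_j=0$ for the last triple, and
$\xi_j\le\eta^2/2$ for the others. Let $\tilde F$ be the interpolant minus
$\eta^2/4$, and let $a=\Pi x_0$. Then $\tilde F(0)=0=\min\tilde F$, and for
$x\in\mathcal X$,
\[
 \tilde F(\Pi x)\ge F(x)-\eta^2/4,\qquad
 \norm{\nabla\tilde F(\Pi x)-\Pi\nabla F(x)}\le\eta .
\]

Now let $u_s,y_s$ be as in the claim. Let $x_s$ be the trajectory on $F$ with
steps $u_s$. Let $\hat x_s\in\mathcal X$ be the trajectory with these steps
rounded toward zero to multiples of $\eta$. The distances
$d_s=\norm{y_s-\Pi\hat x_s}$ satisfy $d_0\le\eta$ and
\[
 d_{s+1}\le(1+|u_s|)d_s+4B\eta .
\]
Hence $d_t\le5B^3\eta$. In the same way, $\norm{x_t-\hat x_t}\le B^3\eta$. Both
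$F$ and $\tilde F$ are $O(B)$-Lipschitz on balls of radius $O(B)$ about the
origin, so
\[
 \tilde F(y_t)\ge F(x_t)-CB^4\eta .
\]
By Proposition~\ref{pr:amp}(a) and~(b),
$F(x_t)\ge\frac1{32}\exp(\sum_s\varphi(u_s))\ge B^{-C}/32$, with $C$ independent
of $C_3$. For $C_3$ large enough, the error term is at most half of this lower
bound. \qed

\subsection{Proof of Claim~\ref{cl:upper}}

Assume $L=R=1$, let $w^\star$ be a minimizer with $\norm{w^\star}\le1$, and put
$a_t=(t+2)/2$. Choose $P$ so that $\hat g_t=\rd{\nabla f(w_t)}$ is within $T^{-2}$
of the gradient. Set $v_0=0$. Let $v_{t+1}$ be the vector
$(1-1/a_t)v_t-(a_t-1)\hat g_t$, rounded to the grid of spacing $T^{-2}/\sqrt d$.
The state at step $t$ is $v_{t+1}$, and the update is
\[
 w_{t+1}=w_t-\hat g_t+v_{t+1}/a_{t+1},
\]
with the last term omitted in the final step.

Put $x_0=0$, $x_{t+1}=w_t-\hat g_t$ and $z_t=x_t+v_t$. Then $w_T=x_T$, and
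$w_t=(1-1/a_t)x_t+z_t/a_t$ for $t<T$. Consider the potential
\[
 E_t=a_{t-1}^2\big(f(x_t)-f(w^\star)\big)+\tfrac12\norm{z_t-w^\star}^2 .
\]
Without rounding, a step with $g=\nabla f(w_t)$ would produce $x'=w_t-g$ and
$z'=z_t-a_tg$. Smoothness and convexity give
\begin{align*}
 a_t^2f(x')+\tfrac12\norm{z'-w^\star}^2
 &\le a_t^2f(w_t)+a_t\ip g{w^\star-z_t}+\tfrac12\norm{z_t-w^\star}^2\\
 &\le(a_t^2-a_t)f(x_t)+a_tf(w^\star)+\tfrac12\norm{z_t-w^\star}^2 .
\end{align*}
Since $a_t^2-a_t\le a_{t-1}^2$, such a step does not increase the potential.

Rounding moves $x'$ by at most $T^{-2}$ and $z'$ by $O(1/T)$. The function
$\sqrt{f-f(w^\star)}$ is $1$-Lipschitz, so
$\sqrt{E_{t+1}}\le\sqrt{E_t}+O(1/T)$. Hence $E_t=O(1)$ for all $t\le T$, which
gives the rate and $\norm{z_t}=O(1)$. Moreover, $x_{t+1}$ is within $T^{-2}$ of a
convex combination of $x_t$ and $z_{t+1}$. So $x_t$, $w_t$ and $v_t$ have norm
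$O(1)$ as well. A ball of constant radius contains $T^{O(d)}$ grid points, and
therefore $S=O(d\log T)$. \qed

\end{document}
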